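# A Short Proof of the Heavy-Traffic Limit for Two-Stage Tandem Queues with Hybrid Abandonment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage tandem queue with hybrid abandonment, jobs may leave while waiting for the first server but not while waiting for the second. Curtis, Grosof and Iravani analyzed the Markovian version of this system, with a faster first server, as the arrival rate increases to its critical value. They showed that the scaled stationary second queue length becomes exponential and independent of the first queue length.

We give an elementary proof of this theorem, using one balance equation across a cut, a telescoping sum, and dominated convergence. The same argument proves convergence of the scaled mean, expresses the limit as an explicit series, and shows that it lies between 3/4 and 1.

We also shorten the proofs of their two extensions to Markovian arrival processes with countably many phases. Under their heavy-traffic conditions, three of their eleven light-tail conditions suffice.

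## 1 Introduction

A job often becomes committed partway through a system. It may leave while waiting for its first service, but afterwards it must stay to the end. Curtis, Grosof and Iravani [1] call this *hybrid abandonment*. Their model has Poisson arrivals, two exponential servers in series with rates $\mu_1>\mu_2$, and exponential patience in the first queue. Because of abandonment, the input to the second queue is not Poisson.

Let $Y$ and $Q$ be the stationary first and second queue lengths, and let $\varepsilon=\mathbb P(Q=0)$. In heavy traffic, the arrival rate increases so that $\varepsilon\to0$, while the other rates stay fixed. The main theorem of [1] says that $\varepsilon Q$ is then asymptotically exponential and independent of $Y$, and it identifies the mean of the limit. The proof constructs a near-inverse of an infinite generator, bounds its entries by gambler's-ruin arguments, controls their variation by a coupling, and verifies eleven remainder conditions.

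We prove the theorem without these steps (Theorem 3). The first queue moves one step at a time, so stationarity of $z^Q\mathbb I\{Y\ge n\}$ gives an exact formula for

$$\mathbb E[z^Q\mid Y=n]-\mathbb E[z^Q\mid Y=n-1].$$

The formula has a factor $1-z$, which gives asymptotic independence. Summing it over $n$ gives the exponential law and its mean.

For completeness, we also prove the two general theorems of [1], on light-tailed phase processes (Theorem 1) and on rate-bounded, uniformly stable birth-death phase processes (Theorem 2). Both assume the heavy-traffic conditions of [1]. These two proofs shorten the original route, and Theorem 3 uses neither of them.

### 1.1 Structure

Section 2 discusses earlier work. Section 3 gives the definitions and corrects two signs in [1]. Section 4 states the theorems, the most general first, and Section 5 proves them. Section 6 compares the limiting constant with known formulas and data.

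**The tandem limit can be read from Sections 3.2, 5.4 and 5.5 alone.** Section 3.3 is needed only to match our constant with the matrix expression in [1].

## 2 Prior Work

We discuss tandem models, heavy-traffic methods for Markovian input, and calculations for birth-death chains.

### 2.1 Tandem Queues with Abandonment

Without abandonment, the tandem has Jackson's product-form distribution [2]. Reed and Ward [3] give a diffusion approximation for networks with abandonment at every station, under a different scaling. The model and the three limit theorems considered here are due to Curtis, Grosof and Iravani [1]. Theirs is the only earlier proof of the tandem theorem that we know.

### 2.2 Markovian Arrivals in Heavy Traffic

Asmussen [4] obtains heavy-traffic limits for a class of chains that includes matrix-geometric models. Falin and Falin [5] treat finite Markov modulation with a near-inverse matrix. Their method underlies [1] and our Sections 5.1 and 5.2.

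Applying stationarity to exponential test functions is a standard technique; see Braverman, Dai and Miyazawa [6] and Hurtado-Lange and Maguluri [7]. Grosof, Hong and Harchol-Balter [8] use a corrected quadratic test function to obtain mean queue lengths when there are finitely many phases.

The closest short argument is that of Hurtado-Lange and Grosof [9], also surveyed in [10]. They allow countably many phases and compute covariances through the Poisson equation. They assume moment bounds on several Poisson solutions, one of which is built from another. Their modulating chain is fixed and its transitions cause no arrivals, so their theorem does not cover the tandem.

Our argument can be viewed as dual to theirs. We compute increments of conditional transforms, which are automatically bounded, so there are no Poisson solutions to construct or estimate.

### 2.3 Birth-Death Methods

Balancing probability flow across a cut is classical [11, Chapter 1]. We weight that flow by $z^Q$.

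Daley, Nazarathy and Wang [12] compute the asymptotic variance of thinned transition counts in a finite birth-death chain, and conjecture an extension to countable chains. Our series for the mean corresponds to a special case of their expression (Section 6). Their Lemma 1 is the finite-state version of formula (3) below. We prove both formulas directly.

## 3 Model and Definitions

We use the models of [1]. We write $\mathbb E[X;E]$ for $\mathbb E[X\,\mathbb I\{E\}]$ and $\mathbf 1$ for the column of ones.

### 3.1 The IMAP Queue

A queue with an *infinite-phase Markovian arrival process* (IMAP) has a phase $Y$, which is an ergodic continuous-time Markov chain on $\{0,1,\dots\}$. Its generator is $A=[\alpha_{ij}]$ and its stationary distribution is $\pi$.

Arrivals that leave the phase at $i$ occur at rate $F_{ii}$. Transitions from $i$ to $j\ne i$ that bring an arrival occur at rate $F_{ij}\le\alpha_{ij}$. There is one exponential server, of rate $\mu$, and $Q$ is the number of jobs present.

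The pair $(Y,Q)$ is always stationary, and $\varepsilon=\mathbb P(Q=0)$. For $0<z<1$, put

$$\bar q=\mathbb E[z^Q],\qquad \phi_i=\mathbb E[z^Q\mid Y=i],\qquad \hat q_i=\pi_i\phi_i,\qquad u_i=\mathbb P(Y=i,Q=0),$$

$$\delta=z^{-1}-1,\qquad B=\mu I-zF.$$

The vectors $\pi$, $\hat q$ and $u$ are rows.

### 3.2 Hybrid-Abandonment Tandem Queues

Jobs arrive at the first queue as a Poisson process of rate $\lambda$. Each job waiting there abandons at rate $\theta>0$. The job in service moves to the second queue at rate $\mu_1$, and the second server works at rate $\mu_2$. Let $Y$ and $Q$ be the stationary numbers of jobs at the two stages, and let $\varepsilon=\mathbb P(Q=0)$.

The first queue is a birth-death chain with death rates $d_n=\mu_1+(n-1)\theta$ for $n\ge1$. Hence

$$\pi_n=\mathbb P(Y=n)=\pi_0\frac{\lambda^n}{d_1\cdots d_n},\qquad \lambda\pi_{n-1}=d_n\pi_n. \tag{1}$$

For $n\ge1$, define

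$$S_n=\mathbb P(Y\ge n),\qquad p_n=\frac{\mu_1}{d_n},\qquad v_n=\frac{\pi_0S_n}{\pi_n}.$$

All these quantities are continuous in $\lambda>0$. The second queue has equal input and output rates, so

$$\mu_1(1-\pi_0)=\mu_2(1-\varepsilon). \tag{2}$$

By (1), the left side increases continuously from $0$ to $\mu_1$ as $\lambda$ increases. A finite critical rate $\lambda^{(0)}$, at which it equals $\mu_2$, therefore exists exactly when $\mu_1>\mu_2$. We assume this, as [1] does implicitly.

For $\lambda<\lambda^{(0)}$ the system is stable, by Loynes' theorem that a single-server queue with stationary ergodic input and load below one is stable [13]. The limit $\varepsilon\to0$ is the limit $\lambda\uparrow\lambda^{(0)}$. A superscript $(0)$ denotes a value at $\lambda^{(0)}$.

The tandem is the IMAP queue with $\mu=\mu_2$ whose only nonzero arrival rates are $F_{n,n-1}=\mu_1$.

### 3.3 The Green Matrix and the $M$ Function

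Let $G_{ij}$ be the expected time that the phase, started at $i$, spends in $j$ before reaching $0$. Row $0$ and column $0$ of $G$ vanish. The strong Markov property and irreducibility give $G_{ij}\le G_{jj}<\infty$.

We use the standard *cycle formula* [14, Section 3.5]: between leaving state $k$ and returning to it, an ergodic chain spends expected time $\pi_j/(\pi_k|\alpha_{kk}|)$ in state $j\ne k$.

Suppose that $Y$ is a birth-death chain, and put $c_n=\pi_{n-1}\alpha_{n-1,n}=\pi_n\alpha_{n,n-1}$. Apply the cycle formula with $k=n-1$ and condition on the first step being upward. It follows that a passage from $n$ to $n-1$ spends expected time $\pi_j/c_n$ in each state $j\ge n$. Adding the passages from $i$ down to $0$ gives

$$G_{ij}=\pi_j\sum_{n=1}^{\min(i,j)}\frac1{c_n}. \tag{3}$$

For a general IMAP queue, define

$$M(z)=1+\mu^{-1}\pi BGB\mathbf 1. \tag{4}$$

This is the function $1-\mu^{-1}\pi BRB\mathbf 1$ of [1], where $R$ is the near-inverse. The text of [1] describes $R$ as $G$, but its defining equation for $AR$ requires $R=-G$. We use that sign, which also agrees with the numerical results in [1].

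### 3.4 Families of IMAP Queues

Families are indexed by $\varepsilon$, which we usually suppress. The following definitions restate Definitions 1–6 of [1].

**Definition 1 (Heavy-traffic conditions).** As $\varepsilon\to0$, the quantities $\pi,G,F,\mu$ have finite entrywise limits, with $\pi^{(0)}$ a probability distribution and $\mu^{(0)}>0$. Moreover, $M(e^{-s\varepsilon})\to M^{(0)}$ for every $s>0$, where the number $M^{(0)}$ is (4) evaluated at these limits and at $z=1$.

**Definition 2 (Birth-death conditions).** A family with birth-death phases is *rate bounded* if the row sums of $F$ are uniformly bounded, $\mu$ is bounded away from zero, and $1/|\alpha_{nn}|\le T_{\max}$ for all $n$ and $\varepsilon$. It is *uniformly stable* if there are $N\ge1$, $a\in(0,1)$ and $b\in(0,1/2)$ such that

$$\alpha_{n,n+1}\le a\,\alpha_{n+1,n}\quad\text{and}\quad \alpha_{n,n+1}\le b\,|\alpha_{nn}|\qquad\text{for all }n\ge N\text{ and all }\varepsilon.$$

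**Definition 3 (Exponential and independent limit).** A family with $\pi\to\pi^{(0)}$ is *asymptotically exponential and independent with mean $m$* if, for all $s>0$ and all $i$,

$$\mathbb E[e^{-s\varepsilon Q}]\to\frac1{1+sm},\qquad \mathbb E[e^{-s\varepsilon Q};Y=i]\to\frac{\pi_i^{(0)}}{1+sm}. \tag{5}$$

By the continuity theorem for Laplace transforms, $(Y,\varepsilon Q)$ then converges in distribution to an independent pair whose second component is exponential with mean $m$. The case $m=0$ means a point mass at zero.

In terms of $z=e^{-s}$, the denominator in (5) is $1-m\ln z$. The plus sign printed in [1] is a misprint, since these transforms lie in $[0,1]$.

**Definition 4 (Light-tailed phase process).** A family satisfying Definition 1 is *light-tailed* if the following hold for each $s>0$, with $z=e^{-s\varepsilon}$. First,

$$\delta\,\hat q(BG)^2B\mathbf 1\to0,\qquad \delta\,uGBGB\mathbf 1\to0,\qquad uGB\mathbf 1\to0. \tag{6}$$

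Second, each of the row vectors

$$\delta\,\pi BG,\qquad \delta\,\hat q(BG)^2,\qquad \delta\,uGBG,\qquad uG \tag{7}$$

tends to zero coordinatewise, and the sum of its coordinates tends to zero.

Products in these hypotheses are assumed to exist when evaluated from left to right. There are eleven conditions in all, and (6) consists of items 1(a)–(c) of [1, Definition 6]. We read that definition as it is used in the proofs of [1]. In particular, item 2(b) includes the vanishing factor that it has in Appendix B.3 there.

## 4 Main Results

We begin with general phase processes, for which the eight conditions in (7) can be dropped.

**Theorem 1.** *A family of IMAP queues that satisfies the heavy-traffic conditions and (6) is asymptotically exponential and independent with mean $M^{(0)}$. In particular, this holds for every light-tailed family.*

The proof is in Section 5.2. For birth-death phases, the light-tail conditions follow from conditions on the rates.

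**Theorem 2.** *A rate-bounded, uniformly stable birth-death family that satisfies the heavy-traffic conditions is light-tailed. It is therefore asymptotically exponential and independent with mean $M^{(0)}$.*

The proof is in Section 5.3. The last and principal result concerns the tandem.

**Theorem 3.** *Fix $\mu_1>\mu_2>0$ and $\theta>0$. As $\lambda\uparrow\lambda^{(0)}$, the hybrid-abandonment tandem is asymptotically exponential and independent with mean $M^{(0)}$. Moreover, $\varepsilon\mathbb E[Q]\to M^{(0)}$, and*

$$M^{(0)}=1-\frac{\mu_1}{\mu_2}\sum_{n\ge1}\pi_n^{(0)}p_nv_n^{(0)}\bigl(1-v_n^{(0)}\bigr)\in\Bigl(\frac34,1\Bigr). \tag{8}$$

The proof is in Sections 5.4 and 5.5. The first assertion is Theorem 3 of [1].

## 5 Proofs

Lemma 1 gives Theorem 1, and formula (3) then gives Theorem 2. The proof of Theorem 3 starts afresh from Lemma 2.

### 5.1 Transform Equations

**Lemma 1.** *In a stationary IMAP queue, for $0<z<1$,*

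$$\hat qB\mathbf 1=\mu\varepsilon,\qquad \pi B\mathbf 1=\mu(1-z+z\varepsilon), \tag{9}$$

$$\hat q=\phi_0\pi+\delta(\hat qB-\mu u)G. \tag{10}$$

*Also, $|\hat q_j-\phi_0\pi_j|\le2\mu\delta G_{jj}$ for every $j$.*

*Proof.* The numbers of jumps of $Q$ from $k$ to $k+1$ and from $k+1$ to $k$ in any time interval differ by at most one. Their stationary rates are therefore equal. Multiplying these equalities by $z^{k+1}$ and summing gives $z\hat qF\mathbf 1=\mu(\bar q-\varepsilon)$. Summing them without weights gives $\pi F\mathbf 1=\mu(1-\varepsilon)$. This proves (9), and shows that

$$w:=\hat qB-\mu u=\mu(\hat q-u)-z\hat qF$$

satisfies $\|w\|_1\le2\mu$.

Multiplying the balance equation at $(j,k)$ by $z^k$ and summing over $k$ gives $\hat qA=-\delta w$. Thus $x=\hat q-\phi_0\pi$ satisfies $x_0=0$, $|x|\le\pi$ and $xA=-\delta w$.

Restrict to the nonzero phases. Let $D$ be the diagonal matrix of holding rates and $H$ the restricted jump matrix, so that $G=\sum_{k\ge0}H^kD^{-1}$. Iterating $xD=\delta w+xDH$ gives

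$$xD=\delta w\sum_{k<r}H^k+xDH^r.$$

The cycle formula at $0$ reads $\pi D=\pi_0\beta\sum_{k\ge0}H^k$, where $\beta=(\alpha_{0i})_{i\ge1}$. Hence, in each coordinate,

$$|xDH^r|\le\pi DH^r=\pi_0\beta\sum_{k\ge r}H^k\to0\qquad(r\to\infty).$$

Finally, $\sum_i|w_i|G_{ij}\le2\mu G_{jj}$. This justifies letting $r\to\infty$, and proves both (10) and the stated bound. ∎

### 5.2 The Limit for Light-Tailed Phase Processes

*Proof of Theorem 1.* Take $z=e^{-s\varepsilon}$. Substitute (10) once into its own right side, and multiply by $B\mathbf 1/(\mu\delta)$. By (4) and (9),

$$\frac\varepsilon\delta=\phi_0\Bigl(\frac{z\varepsilon}\delta+z-1+M(z)\Bigr)-uGB\mathbf 1-\delta\,uGBGB\mathbf 1+\frac\delta\mu\,\hat q(BG)^2B\mathbf 1.$$

The last three terms tend to zero by (6). Since $\varepsilon/\delta\to1/s$ and $0\le\phi_0\le1$, we obtain $\phi_0(1+sM^{(0)})\to1$. In particular, $M^{(0)}\ge0$.

Each $G_{jj}$ converges, so the last bound in Lemma 1 gives $\hat q_j\to\pi_j^{(0)}/(1+sM^{(0)})$. These limits can be summed over $j$, because $0\le\hat q\le\pi$ and $\pi\to\pi^{(0)}$ in $\ell^1$ by Scheffé's lemma. ∎

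### 5.3 The Limit for Birth-Death Phase Processes

*Proof of Theorem 2.* Constants below are uniform for small $\varepsilon$. Uniform stability gives $\pi_{j+1}\le a\pi_j$ for $j\ge N$, and so $\pi_j\le a^{j-N}$ for all $j$. We claim that

$$\pi_j/c_n\le Ca^{j-n}\qquad(j\ge n\ge1). \tag{11}$$

For $n\ge N$, this follows from $\alpha_{n,n-1}\ge(1-b)/T_{\max}$. For $n<N$, put $r=\min(j,N)$. Then (3) gives $\pi_j/c_n\le a^{j-r}G_{rr}$, and the entries $G_{11},\dots,G_{NN}$ are bounded because they converge.

If a column $g$ satisfies $|g_j|\le(1+j)^k$, then (3) and (11) give

$$\sum_jG_{ij}|g_j|\le C\sum_{n=1}^i\sum_{j\ge n}a^{j-n}(1+j)^k\le C_k(1+i)^{k+1}.$$

Thus $G$ raises the degree of a polynomial bound by one. The matrix $B$ preserves the degree, since it is tridiagonal with bounded entries.

All eleven quantities in Definition 4 therefore converge absolutely. Each has the form $\delta xg$ with $0\le x\le\pi$, or the form $ug$, where $|g_i|\le C(1+i)^2$. The first form is $O(\delta)$. The second tends to zero by dominated convergence, since $u_i\le\min(\varepsilon,a^{i-N})$. So the family is light-tailed, and Theorem 1 applies. ∎

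### 5.4 The Cut Equation

We now turn to the tandem, using none of the results of Sections 5.1–5.3. For $0<z<1$, recall that $\bar q=\mathbb E[z^Q]$ and $\phi_n=\mathbb E[z^Q\mid Y=n]$. For $n\ge0$, put

$$W_n=\mu_2\,\mathbb E[z^{Q-1};\,Q>0,\ Y\ge n]-\mu_1\,\mathbb E[z^Q;\,Y>n].$$

**Lemma 2.** *In the stationary tandem, $W_0=0$, and*

$$d_n\pi_n(\phi_n-\phi_{n-1})=(1-z)W_n\qquad(n\ge1). \tag{12}$$

*Proof.* The function $z^Q\mathbb I\{Y\ge n\}$ is bounded, and the mean total jump rate is at most $2\lambda+\mu_2$. Its stationary mean drift is therefore zero. The following transitions change its value.

| Transition | Contribution to the mean drift |
|---|---|
| $Y$ rises from $n-1$ to $n$ | $\lambda\pi_{n-1}\phi_{n-1}$ |
| $Y$ falls from $n$ to $n-1$ | $-d_n\pi_n\phi_n$ |
| First-stage service with $Y>n$ | $-(1-z)\mu_1\mathbb E[z^Q;\,Y>n]$ |
| Second-stage service with $Y\ge n$ | $(1-z)\mu_2\mathbb E[z^{Q-1};\,Q>0,\ Y\ge n]$ |

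Add the contributions and use $\lambda\pi_{n-1}=d_n\pi_n$. For $n=0$, the first two rows are absent. ∎

### 5.5 The Limit for Hybrid-Abandonment Systems

*Proof of Theorem 3.* Because the death rates increase, (1) gives, for $n\ge1$,

$$\frac{S_n}{\pi_n}=\sum_{k\ge0}\frac{\lambda^k}{d_{n+1}\cdots d_{n+k}}<\sum_{k\ge0}\frac{\lambda^k}{d_1\cdots d_k}=\frac1{\pi_0}.$$

Thus $S_{n+1}=S_n-\pi_n\le(1-\pi_0)S_n$, and $1-\pi_0\le\mu_2/\mu_1$ by (2). Also, $W_n$ is a difference of two numbers in $[0,\mu_1S_n]$. Hence

$$0<v_n<1,\qquad S_n\le(\mu_2/\mu_1)^n,\qquad |W_n|\le\mu_1S_n. \tag{13}$$

Let $m$ denote the series expression in (8). The weights $\mu_1\pi_n^{(0)}/\mu_2$, $n\ge1$, sum to one. Each factor $p_nv_n(1-v_n)$ lies in $(0,1/4]$, and is below $1/4$ for $n\ge2$. So $3/4<m<1$.

Below, $o(1)$ refers to the joint limit $\varepsilon\to0$, $z\uparrow1$, with no relation imposed between $\varepsilon$ and $z$.

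#### Part 1: Independence

By (12) and (13), $|\phi_n-\phi_{n-1}|\le(1-z)/\pi_0$. Since $\bar q=\mathbb E[\phi_Y]$, for each fixed $n$ we have

$$|\phi_n-\bar q|\le\frac{1-z}{\pi_0}\,\mathbb E|Y-n|=o(1). \tag{14}$$

Here we used that $\pi_0\ge1-\mu_2/\mu_1$ and that $\mathbb E[Y]=\sum_{n\ge1}S_n$ is bounded.

#### Part 2: An Exact Identity

Telescope $\phi_Y-\phi_0$, take expectations, and apply (12):

$$\mu_1\pi_0(\bar q-\phi_0)=\mu_1\pi_0\sum_{n\ge1}S_n(\phi_n-\phi_{n-1})=(1-z)\sum_{n\ge1}p_nv_nW_n.$$

The sums converge absolutely by (13). On the other hand, $W_0=0$ and (2) give

$$\frac{\mu_2}{z}(\bar q-\varepsilon)=\mu_1(\bar q-\pi_0\phi_0)=\mu_2(1-\varepsilon)\bar q+\mu_1\pi_0(\bar q-\phi_0).$$

Substituting the first equation into the second and rearranging, we get

$$\varepsilon\,\frac{1-\bar q}{1-z}=(1-\varepsilon)\bar q-\frac z{\mu_2}\sum_{n\ge1}p_nv_nW_n. \tag{15}$$

#### Part 3: Exponentiality and the Mean

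Fix $n$. By (14),

$$\mathbb E[z^Q;Y\ge n]=\bar q-\sum_{k<n}\pi_k\phi_k=\bar qS_n+o(1).$$

Since $\mathbb P(Q=0)=\varepsilon$ and $\mu_2=\mu_1(1-\pi_0)+o(1)$, it follows that

$$W_n=\bar q\,(\mu_2S_n-\mu_1S_{n+1})+o(1)=\bar q\,\mu_1\pi_n(1-v_n)+o(1).$$

By continuity in $\lambda$, the difference

$$p_nv_nW_n-\bar q\,\mu_1\pi_n^{(0)}p_nv_n^{(0)}\bigl(1-v_n^{(0)}\bigr)$$

therefore tends to zero for each $n$. By (13), its absolute value is at most $2\mu_1(\mu_2/\mu_1)^n$. Dominated convergence in (15) now gives

$$\varepsilon\,\frac{1-\bar q}{1-z}=m\bar q+o(1). \tag{16}$$

Take $z=e^{-s\varepsilon}$ with $s>0$. Then $\varepsilon/(1-z)\to1/s$, so $\bar q\to1/(1+sm)$. By (14),

$$\mathbb E[e^{-s\varepsilon Q};Y=n]=\pi_n\phi_n\to\frac{\pi_n^{(0)}}{1+sm}.$$

Thus $\varepsilon Q$ is asymptotically exponential with mean $m$, and asymptotically independent of $Y$.

Because (16) is a joint limit, we may instead let $z\uparrow1$ first. Then $\bar q\to1$, and $(1-\bar q)/(1-z)\uparrow\mathbb E[Q]$ by monotone convergence. This gives $\varepsilon\mathbb E[Q]\to m$.

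#### Part 4: Agreement with the Matrix Formula

It remains to check that $m$ is the constant $M^{(0)}$ of [1]. By (1) and (3), the entries of $\pi$ and $G$ are continuous in $\lambda$. So $M^{(0)}$ is (4) evaluated at $\lambda=\lambda^{(0)}$ and $z=1$.

At these values, $[B\mathbf 1]_j=\mu_2-\mu_1=-\mu_1\pi_0$ for $j\ge1$. By (3) and the definition of $B$,

$$[GB\mathbf 1]_i=-\sum_{n=1}^ip_nv_n,\qquad \sum_{i\ge n}[\pi B]_i=\mu_2S_n-\mu_1S_{n+1}=\mu_1\pi_n(1-v_n).$$

Exchanging the order of summation, which is allowed since $\mathbb E[Y]<\infty$, gives

$$\pi BGB\mathbf 1=-\mu_1\sum_{n\ge1}\pi_np_nv_n(1-v_n).$$

Hence $M^{(0)}=m$. ∎

## 6 Checks on the Constant

The following comparisons are not used in the proofs.

**No abandonment.** At $\theta=0$, the distribution $\pi$ is geometric and every $v_n$ equals one. The series in (8) then gives $M^{(0)}=1$, as Jackson's product form requires.

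**Variance of the first-stage output.** Apply the formal index of dispersion $\mathcal D_\infty=1+2\sum_kR_k$ of [12, equation (2.14)] to first-stage service completions at $\lambda^{(0)}$. In the notation of that paper, $P_{n-1}-\Lambda_{n-1}=\pi_nv_n/S_1$, and so $R_{n-1}=-\pi_np_nv_n(1-v_n)/S_1$. Thus $M^{(0)}=(1+\mathcal D_\infty)/2$, the usual form of a heavy-traffic constant under exponential service.

**Published data.** The means and gaps in [1, Table 1] imply an average $M^{(0)}$ of about $0.88$ over the parameters studied there. This lies in $(3/4,1)$. Taking $R=+G$ would instead give values above one.

## 7 Conclusion

The heavy-traffic limit of the two-stage Markovian tandem with hybrid abandonment follows from the cut equation (12). That equation bounds the dependence between the queues, and its sum determines the limiting transform and mean. All the estimates needed come from the monotonicity of the death rates and from $\mu_2<\mu_1$.

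The argument relies on each cut being crossed by a single pair of opposite transitions of the phase. With several upstream stations this fails, and it would be interesting to find a comparably direct proof in that setting.
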